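\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\SetKwInput{KwAssumes}{Assumes}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{\LARGE\bf The Time to $k$-Capture in a Ball,\\
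or How Many Hyenas Make a Short Hunt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $k$-capture game of Bopardikar and Suri, $n$ pursuers (hyenas) and an
evader (lion) take alternate steps of length at most one, and $k$ pursuers must
reach the evader at the same instant. Those authors showed that $k$ pursuers
succeed in any compact convex arena, in time quadratic in its diameter. How far
can a larger pack improve this bound? We determine the worst-case capture time
in the $m$-dimensional ball of radius $R\ge1$, for all $m\ge2$ and $n\ge k$, up
to an additive term $O_m(R)$. With at most $2k+m-3$ pursuers the time is
$R^2+O(R)$, so not even the leading constant improves. With $2k+m-2$ or more,
it is linear in $R$ for fixed $n$, $k$ and $m$. In the plane the coefficient of
$R$ is bounded, but in each dimension $m\ge3$ it is not: the time is
\[
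R\sqrt{\log_2\log_2\frac{4n}{n-2k}}+O_m(R)
\]
whenever $R$ is at least the double logarithm.
\end{abstract}

\section{Introduction}

We study how the size of a pack affects the length of a hunt in which several
hunters have to arrive together. An evader $\e$ and pursuers
$\p_1,\dots,\p_n$ move alternately in $\RR^m$, each by at most one unit per
round. The evader is \emph{$k$-captured} when $k$ or more pursuers reach it in
the same round, and any smaller group that reaches it is destroyed. This game
is due to Bopardikar and Suri~\cite{BS}. They proved that in the whole space
the pursuers win exactly when the evader starts in the interior of their
$k$-Hull. They also proved that in a compact convex arena of diameter $D$, just
$k$ pursuers win from any start in $O(D^2)$ rounds. They gave no lower bound
for a bounded arena, and they listed better bounds on the capture time as a
direction for further work.

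\medskip

For $k=1$ the game descends from Rado's problem of the lion and the man. In
continuous time, Besicovitch showed that the evader escapes one pursuer in a
disk by a sequence of straight runs, each perpendicular to the line of
sight~\cite{Lit}. Croft~\cite{Cro} showed that $m$ pursuers are necessary and
sufficient in an $m$-dimensional ball; see~\cite{Iva,AJI} for other convex
sets. Alonso, Goldstein and Reingold~\cite{AGR} bounded from both sides the
time that one pursuer needs to come within a given distance of the evader in a
disk. With alternating moves a single pursuer does win, by the radial strategy
analyzed by Sgall~\cite{Sga}, and the quadratic bound of~\cite{BS} comes from
that strategy. Several pursuers in unbounded domains are treated
in~\cite{KR,ABG}.

\medskip

For $k>1$, Blagodatskikh~\cite{Bla} characterized the starting positions that
allow simultaneous multiple capture in the whole space in continuous time. For
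the alternating game in a bounded arena, we know of no earlier improvement on
the bound of~\cite{BS}, and of no lower bound that depends on $k$.

\medskip

This paper has three results on the ball of radius $R\ge1$ in dimension
$m\ge2$. First, the quadratic bound cannot be improved by any pack of at most
$2k+m-3$ pursuers: the worst-case time is $R^2+O(R)$ throughout that range.
Second, for $m\ge3$ there is a further obstruction, which arises only when $k$
is large. Against $n>2k$ pursuers that start far from it, an evader at the
center can survive
\[
\log_2\log_2\frac{4n}{n-2k}-O(1)
\]
straight runs, of any integer lengths whose squares sum to at most $R^2$.
Third, for $m\ge3$ and $n\ge 2k+m-2$, this way of escaping is optimal up to
$O_m(R)$ rounds, uniformly in $n$ and $k$. In the plane, $2k$ pursuers need
only $O(R)$ rounds. Theorem~\ref{thm:main} collects these statements.

\medskip

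For example, in three dimensions and for large $R$, a pack of $2k$ needs
$R^2+O(R)$ rounds, a pack of $2k+1$ needs $R\sqrt{\log_2\log_2(4k)}+O(R)$
rounds, and a pack of $3k$ needs $\Theta(R)$ rounds. For $k=1$ the threshold
$2k+m-2$ is Croft's number $m$, and we claim nothing new in that case.

\medskip

Section~\ref{sec:lower} sets up the game and proves the two lower bounds.
Section~\ref{sec:upper} gives a strategy for a pack of exactly $2k+m-2$
pursuers, which is the main work. Section~\ref{sec:all} deduces the result for
packs of every size, and Section~\ref{sec:closing} lists what remains open.

\section{Problem Formulation and Lower Bounds for $k$-Capture}\label{sec:lower}

The arena is the closed ball $B\subset\RR^m$ of radius $R\ge1$ about the
origin, and $m\ge2$. In each \emph{round} the evader makes a move $\uu$ with
$\norm{\uu}\le1$, and then every pursuer moves by at most one unit. All players
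stay in $B$ and know the whole history of play. If at least $k$ pursuers end a
round at the evader's location, the evader is $k$-captured. If fewer do, those
pursuers are removed. As in~\cite{BS}, no two players may otherwise end a round
at the same point.

\medskip

Let $T_m(n,k,R)$ be the least number of rounds within which $n\ge k$ pursuers
can force $k$-capture from every initial configuration. We write
$\x_i=\p_i-\e$ for relative positions, $\hat\uu=\uu/\norm{\uu}$,
$t_+=\max\{t,0\}$, and $\f_1,\dots,\f_m$ for the standard basis. Implied
constants are absolute, except that those marked with the subscript $m$ may
depend on $m$.

\begin{definition}[Run Budget]
For an integer $N\ge0$, let
\[
F(N,R)=\max\{\ell_1+\dots+\ell_N:\ \ell_j\in\mathbb{Z}_{\ge0},\
\ell_1^2+\dots+\ell_N^2\le R^2\}.
\]
\end{definition}

For $N\ge1$ it is immediate that
\begin{equation}\label{eq:F}
N\lfloor R/\sqrt N\rfloor\le F(N,R)\le\min\{R^2,R\sqrt N\},\qquad
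0\le F(N,R)-F(N-1,R)\le R,
\end{equation}
and that $F(N,R)=\lfloor R^2\rfloor$ when $N\ge R^2$.

\subsection{Halving Directions}

The evader follows Besicovitch's plan of running straight for a while and then
choosing a new direction. Suppose that it repeats a unit move $\uu$. A pursuer
with $\x_i\ne0$ and $\x_i\cdot\uu\le0$ at the start of this run cannot reach it
during the run, because $\norm{\x_i-t\uu}>t$ for all $t\ge0$. The evader
therefore looks for a line along which both directions have fewer than $k$
pursuers in front.

\begin{lemma}[Halving Direction]\label{lem:halving}
Let $V\subseteq\RR^m$ be a linear subspace of dimension $r\ge2$. Given at most
$2k+r-3$ vectors $\x_i\in\RR^m$, there is a unit vector $\uu\in V$ such that at
most $k-1$ of the numbers $\x_i\cdot\uu$ are positive and at most $k-1$ are
negative.
\end{lemma}
\begin{proof}
Add zero vectors until there are exactly $2k+r-3$ vectors. Take a plane in $V$
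orthogonal to the first $r-2$ of them. On its unit circle, the median of the
other $2k-1$ numbers $\x_i\cdot\uu$ is a continuous odd function of $\uu$, so
it has a zero.
\end{proof}

Since $-\uu$ serves equally well, the evader can always arrange that
$\uu\cdot\e\le0$. Then
\begin{equation}\label{eq:pyth}
\norm{\e+t\uu}^2\le\norm{\e}^2+t^2\qquad(t\ge0).
\end{equation}

\begin{theorem}\label{thm:quad}
If $k\le n\le2k+m-3$, then $T_m(n,k,R)>R^2$.
\end{theorem}
\begin{proof}
The evader starts at the origin. In each round it makes a move given by
Lemma~\ref{lem:halving} with $V=\RR^m$ and $\uu\cdot\e\le0$. At most $k-1$
pursuers can reach it in that round. By~\eqref{eq:pyth} it stays in $B$ for
$\lfloor R^2\rfloor$ rounds.
\end{proof}

\subsection{A Lower Bound Against Larger Packs}

Against a larger pack a halving direction need not exist. However, if the pack
is numerous, then many pursuers are seen in almost the same direction, and the
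evader can treat all of them as a single pursuer. They may spread out during a
run, so the evader selects a smaller and tighter cluster before the next one.

\begin{theorem}\label{thm:loglog}
Let $m\ge3$ and $n>2k$, and let $N\ge0$ be an integer with
\[
2^{12(2^N-1)}\le\frac{n}{n-2k+1}.
\]
If the evader starts at the origin and every pursuer starts at distance at
least $R/2$ from it, then the evader can survive $F(N,R)$ rounds.
\end{theorem}
\begin{proof}
Let $\ell_1,\dots,\ell_N$ attain $F(N,R)$, and put $\delta_j=16^{-2^j}$. The
evader makes $N$ runs, of these lengths. It maintains sets of pursuers
$A_0\supseteq A_1\supseteq\cdots$ such that $|A_j|\ge2^{-12(2^j-1)}n$ and,
after run $j$, every member of $A_j$ is at distance at least $8R\delta_j$ from
it. The set $A_0$ is the whole pack.

Consider run $j$, and write $\delta=\delta_{j-1}$ and $d=8R\delta\le R/2$.
Project the unit vectors $\hat\x_i$, $i\in A_{j-1}$, orthogonally onto the
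coordinate subspace $\RR^3$. Divide $[-1,1]^3$ into $\delta^{-3}$ cubes of side
$2\delta$. Choose a cube that contains the most projections, let $\vv$ be its
center, and let $A_j$ be the corresponding set of pursuers. Then
\[
|A_j|\ge\delta^3|A_{j-1}|\ge2^{-12(2^j-1)}n\ge n-2k+1 .
\]
So at most $2k-1$ pursuers lie outside $A_j$. Apply Lemma~\ref{lem:halving} to
them, with $V$ a plane in $\RR^3$ orthogonal to $\vv$. The evader repeats the
resulting move $\uu$, chosen with $\uu\cdot\e\le0$, for $\ell_j$ rounds. At
most $k-1$ pursuers outside $A_j$ can reach it during this run.

For $i\in A_j$ we have, at the start of the run,
$\hat\x_i\cdot\uu\le\sqrt3\,\delta\le\norm{\x_i}/(4R)$. Hence, for
$0\le t\le\ell_j\le R$,
\[
\norm{\x_i-t\uu}^2\ge t^2+\norm{\x_i}^2/2\ge t^2+d^2/2 .
\]
After $t$ rounds, the distance from this pursuer to the evader is thus at least
\[
\sqrt{t^2+d^2/2}-t\ \ge\ \frac{d^2/2}{2t+d}\ \ge\ \frac{d^2}{8R}=8R\delta_j .
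\]
No $k$-capture occurs during the run, and the invariant is preserved. The
evader stays in $B$ by~\eqref{eq:pyth}.
\end{proof}

\section{Proof of the Matching Upper Bound}\label{sec:upper}

In the last proof, the guaranteed distance to the cluster is squared with each
run, when measured in units of $8R$. We now show that the pursuers can force
this pattern on any evader. Most of them stay very close to the evader and
prevent it from turning outward. The others use each turn to square their
distance. Once the whole pack is within $R/n^{O(m^2)}$ of the evader, it can
finish in $O(R)$ rounds.

\subsection{Geometric Preliminaries and a Relaxed Game}

We first remove the restrictions on the pursuers' positions. Projecting
fictitious pursuers onto the arena is a standard device (see, e.g.,~\cite{AJI}).
To avoid co-location as well, we ask for a uniform margin at the moment of
capture.

\begin{definition}[Relaxed Game]
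In the \emph{relaxed game} the evader stays in $B$, while the pursuers may move
anywhere in $\RR^m$ and may coincide with each other and with the evader, to no
effect. An \emph{$\eta$-strike} occurs when, just after a move of the evader,
at least $k$ pursuers are within distance $1-\eta$ of it. The pursuers
\emph{force a strike} within $T$ rounds if, for some $\eta>0$ that does not
depend on the evader's play, they can guarantee an $\eta$-strike within $T$
rounds.
\end{definition}

\begin{lemma}\label{lem:relax}
If the pursuers can force a strike within $T$ rounds from every initial
configuration in $B$, then $T_m(n,k,R)\le T$.
\end{lemma}
\begin{proof}
Let $\q_i$ be the relaxed pursuers, started at the real initial positions
$\p_i(0)$. Let $\pi$ be the nearest-point projection onto $B$, which is
$1$-Lipschitz, and put $\kappa=\eta/(2R+1)$. The point
$(1-\kappa)\pi(\q_i)+\kappa\p_i(0)$ lies in $B$, starts at $\p_i(0)$, and moves
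at most $1-\kappa$ per round. In each round the real pursuer $\p_i$ moves to a
point of $B$ within $\kappa/2$ of it. This is a legal step. There are
infinitely many choices, so all co-location can be avoided. When $\q_i$ is
within $1-\eta$ of the evader's new position, $\p_i$ is within
$1-\eta+2R\kappa+\kappa/2\le1$ of it. At a strike, therefore, $k$ real pursuers
can step onto the evader.
\end{proof}

The rest of this section takes place in the relaxed game. Our strategy has
finitely many parts, and $\eta$ is the least of their margins. We often
\emph{chase} a target point that depends on $\e$ and moves at most $1-\eps$ per
round. A pursuer that starts within distance $d$ of it and heads straight for
it arrives within $\lceil d/\eps\rceil$ rounds, and can then stay on it.

\medskip

The next lemma is Gale's lemma~\cite{Gal}, in its moment curve
form~\cite[Section~3.5]{Mat}. We include the proof because we need a polynomial
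margin.

\begin{lemma}[Gale Vectors]\label{lem:gale}
Let $j\ge1$ and $\nu=2j+m-2$. There are unit vectors
$\w_1,\dots,\w_\nu\in\RR^{m-1}$ such that, for every $\y\in\RR^{m-1}$, at least
$j$ of them satisfy $\w_i\cdot\y\ge\nu^{-m^2}\norm{\y}$.
\end{lemma}
\begin{proof}
Put $r=m-1$ and $W_i=(-1)^i(1,i,\dots,i^{r-1})$, so that
$\norm{W_i}\le M:=\nu^r$. Let $S$ be obtained by deleting any $j-1$ elements of
$\{1,\dots,\nu\}$. A deletion shortens a sequence of alternating parity by at
most two, so $S$ contains an increasing sequence of $\nu-2(j-1)=r+1$ indices of
alternating parity. The divided difference of order $r$ at these indices has
coefficients of alternating sign, and it annihilates polynomials of degree less
than $r$. This gives a linear relation with positive coefficients among $r+1$
of the $W_i$, any $r$ of which are independent. Hence the origin is interior to
$P=\operatorname{conv}\{W_i:i\in S\}$.

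Each facet of $P$ has an integer normal of length at most $(2M)^{r-1}$, namely
the cross product of $r-1$ differences of its vertices. The corresponding
offset is a nonzero integer. So $P$ contains the ball of radius $(2M)^{1-r}$
about the origin. With $\w_i=W_i/\norm{W_i}$, some $i\in S$ therefore satisfies
$\w_i\cdot\y\ge(2M)^{-r}\norm{\y}\ge\nu^{-m^2}\norm{\y}$. Since $S$ was
arbitrary, at least $j$ indices do.
\end{proof}

We also need a version of Croft's theorem with a time bound. The proof is by
parallel pursuit, as in the Planes strategy of~\cite{KR} and the Advance move
of~\cite{BS}.

\begin{lemma}[Landing]\label{lem:landing}
Starting from the origin, $m$ pursuers can bring one of their number to the
evader's location within $O_m(R)$ rounds.
\end{lemma}
\begin{proof}
Put $M=2\sqrt m$, and send pursuer $j$ to $MR\f_j$. When all have arrived,
$\norm{\x_j}\le(M+1)R$, and $\max_j|\x_j\cdot\uu|\ge R\norm{\uu}$ for every
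$\uu$. So the directions $\vv_j=\hat\x_j$ satisfy
$\sum_j|\vv_j\cdot\uu|\ge\norm{\uu}/(M+1)$.

From now on pursuer $j$ keeps its direction $\vv_j$. It answers a move $\uu$ by
reducing its distance by $(\vv_j\cdot\uu)_++(1-\norm{\uu})/2$, or to zero if
less than this remains. This is legal, since the full step is the midpoint of
$\uu-2(\vv_j\cdot\uu)_+\vv_j$ and $\uu-(1-\norm{\uu})\vv_j$. Until a pursuer
lands, the sum of the distances drops in each round by at least
\[
\frac12\sum_j|\vv_j\cdot\uu|+\frac12\sum_j\vv_j\cdot\uu+\frac{1-\norm{\uu}}2
\ \ge\ \frac1{2(M+1)}+\frac12\sum_j\vv_j\cdot\uu .
\]
Over any number of rounds the last term sums to at least $-mR$, because the
evader stays in $B$. The initial sum of the distances is at most $m(M+1)R$, and
the lemma follows.
\end{proof}

\subsection{A Strategy for $2k+m-2$ Pursuers}

For the rest of this section, let
\[
n=2k+m-2,\qquad a=\lfloor k/4\rfloor,\qquad c=n^{-m^2}.
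\]
The pack splits into $n-a$ \emph{guards}, which stay very close to the evader,
and $a$ \emph{trackers}, which move as a single point.
Algorithm~\ref{alg} outlines the strategy, and its terms are defined after it.

\begin{algorithm}[htbp]
\KwAssumes{The relaxed game, with $n=2k+m-2$ and $k\ge4m$.}
Land the guards on the evader, and bring the trackers to $\frac78\e$.\\
Let the guards restrict the evader's turns (Lemma~\ref{lem:guards}).\\
Meanwhile the trackers make Radial moves, and answer turns by Contraction
moves, until all pursuers are close to the evader
(Lemma~\ref{lem:closing}).\\
Spread the whole pack along Gale vectors, and strike
(Lemma~\ref{lem:finish}).
\caption{\bf Fast $k$-Capture}\label{alg}
\end{algorithm}

\begin{definition}[Turn and Run]
Fix a tolerance $0<\tau\le1/(20R)$. A move of the evader is a \emph{turn} if it
differs from the preceding move by more than $\tau$ in norm. A \emph{run} is a
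sequence of consecutive moves, each of length at least $1-\tau$, of which only
the first may be a turn.
\end{definition}

A run of $\ell$ moves displaces the evader by at least $\ell(1-\ell\tau)$. This
exceeds $2R$ for $\ell=\lceil3R\rceil$, so every run has fewer than $3R$ moves.

\begin{definition}[Radial Move]
The trackers have \emph{gap} $\eps\in[0,\frac18]$ if they are at $(1-\eps)\e$.
After the evader moves, their \emph{Radial move} takes them to the reachable
position of least gap.
\end{definition}

This is Sgall's move~\cite{Sga}. Suppose that the evader moves from $\e$ to
$\e+\uu$. Passing from gap $\eps$ to gap $\eps'$ requires the step
$(1-\eps')\uu+(\eps-\eps')\e$. Expanding the square shows that this step has
length at most one if $0\le\eps-\eps'\le(-\uu\cdot\e)_+/R^2$. So the gap
$\eps'$ after a Radial move satisfies
\begin{equation}\label{eq:radial}
\eps'=0\qquad\text{or}\qquad\eps-\eps'\ge(-\uu\cdot\e)_+/R^2 .
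\end{equation}

\begin{definition}[Contraction Move]
Suppose that the evader is at $\bb$ and the trackers have gap $\eps>\kappa$.
The \emph{Contraction move} to gap $\kappa$ in $h$ rounds places them, at the
end of the $i$-th of these rounds, at
\[
(1-\kappa)\e-(\eps-\kappa)(1-i/h)\,\bb ,
\]
where $\e$ is the evader's current position.
\end{definition}

In a Contraction move the answer to a move $\uu$ is the step
\begin{equation}\label{eq:contract}
(1-\kappa)\uu+\frac{\eps-\kappa}{h}\,\bb .
\end{equation}
This step can be too long if $\uu\cdot\bb$ is positive. The guards' task is to
rule that out.

\subsection{Proof of the Capture Time}

The analysis consists of three lemmas, one for each of the last three lines of
the algorithm. The first lets the pursuers forbid turns into a half-space of
their choice, and change that half-space in every round.

\begin{lemma}[Forbidden Turns]\label{lem:guards}
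Let $k\ge4$, let $H\ge1$ be an integer, and let $n-a$ guards start at the
evader's location. Suppose that in each round, after the evader's move, the
pursuers name a vector $\bb$. There are $\eta>0$ and a strategy for the guards
such that, for $H$ rounds or until an $\eta$-strike occurs:
\begin{itemize}
\item the guards end each round within distance $\tau$ of the evader;
\item every move of the evader has length at least $1-\tau$;
\item every turn $\uu'$ other than the first satisfies
$\uu'\cdot\bb\le9\tau\norm{\bb}$, where $\bb$ is the vector named in the
preceding round.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\alpha=c\tau/13$, $\lambda=\alpha/2$ and $\eta=\lambda^{2H+1}$. A guard at
relative position $r\vv$, with $r>0$ and $\norm{\vv}=1$, has \emph{direction}
$\vv$. It is \emph{ahead} of a move $\uu$ if $\vv\cdot\uu\ge\alpha$. Expanding
the square gives
\begin{equation}\label{eq:ahead}
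\norm{\uu-r\vv}\le1-\lambda r\qquad
\text{if }\vv\cdot\uu\ge\alpha\text{ and }0<r\le\alpha .
\end{equation}

\emph{Available directions.} After round $t\ge1$, each guard will be at a
distance between $\lambda^{H+1+t}$ and $\lambda^{H+1-t}$ from the evader. Let
$\uu$ be the evader's move in round $t$. This invariant allows two kinds of
response.

Any guard may take any direction $\vv$ with $\vv\cdot\uu\le-\alpha$, at
distance $r=\lambda^{H+1-t}$. Indeed, its old distance is at most $\lambda r$,
and $\norm{\uu+r\vv}\le1-\lambda r$ by~\eqref{eq:ahead}.

A guard that is ahead of $\uu$ may take any direction at all, at distance
$\lambda^{H+1+t}$. Indeed, by~\eqref{eq:ahead} it is within
$1-\lambda^{H+1+t}$ of the evader's new position.

The last bound also shows that an $\eta$-strike occurs if $k$ guards are ahead
of a move. Since all guards are within $\lambda$ of the evader, one also occurs
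if $\norm{\uu}<1-\alpha$. This proves the first two claims, and we assume from
now on that all moves have length at least $1-\alpha$.

\emph{Rings.} For $1\le j\le k$, a \emph{ring of order $j$} about the last move
$\uu$ consists of $2j+m-2$ guards with directions
\[
\vv_i=\sqrt{1-4\alpha^2}\,\w_i-2\alpha\hat\uu ,
\]
where the $\w_i$ are the vectors of Lemma~\ref{lem:gale} in $\uu^\perp$. Since
$\vv_i\cdot\uu\le-\alpha$, any guards can form a ring. We claim that if the
next move $\uu'$ is a turn, then at least $j$ members of the ring are ahead of
it.

Write $\uu'=\sigma\hat\uu+\y$ with $\y\perp\uu$. At least $j$ members satisfy
$\vv_i\cdot\uu'\ge c\norm{\y}/2-2\alpha\sigma$. This is at least $\alpha$ if
$\norm{\y}\ge6\alpha/c$. Otherwise $|\sigma|\ge1-7\alpha/c\ge1/2$. In that case
a positive $\sigma$ would give $\norm{\uu'-\uu}\le13\alpha/c=\tau$, which is
false for a turn. So $\sigma\le-1/2$, and the claim holds again.

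\emph{The strategy.} Guards with no other assignment take the direction
$-\hat\uu$. Until the first turn, the guards form a ring of order $a$ in each
round. From that turn on, they ensure that at least $a$ guards are ahead of
every move.

Suppose that this holds for the move $\uu$, and that $\bb$ is named. We may
assume that $\norm{\bb}=1$. Let $\vv$ be the unit vector along
$\bb+4\tau\hat\uu$ if $\bb\cdot\uu\ge0$, and along $\bb-4\tau\hat\uu$
otherwise. Then $\norm{\vv-\bb}\le8\tau$ and $|\vv\cdot\uu|\ge2\tau$. There are
two cases.
\begin{itemize}
\item If $\vv\cdot\uu\ge2\tau$, then $a$ guards that are ahead of $\uu$ take
the direction $\vv$. The other $2(k-a)+m-2$ guards form a ring of order $k-a$.
\item If $\vv\cdot\uu\le-2\tau$, then $a$ guards that are ahead of $\uu$ take
the direction $\hat\uu$, another $k$ take the direction $\vv$, and another
$2a+m-2$ form a ring of order $a$. There are enough guards, because $4a\le k$.
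\end{itemize}
If the next move $\uu'$ is not a turn, then the first $a$ guards are ahead of
it. If it is a turn, then at least $a$ members of the ring are ahead of it.
Moreover, in both cases a turn with $\vv\cdot\uu'\ge\alpha$ has at least $k$
guards ahead of it. A turn that avoids a strike therefore satisfies
$\bb\cdot\uu'\le\alpha+8\tau\le9\tau$.
\end{proof}

\begin{lemma}[Closing In]\label{lem:closing}
Let $k\ge4m$ and $N\ge1$. There is $\eta>0$ such that, starting from the
origin, the pursuers can achieve within $F(N,R)+O_m(R)$ rounds either an
$\eta$-strike or a position in which all of them are within $2^{-2^N}R$ of the
evader.
\end{lemma}
\begin{proof}
\emph{Preparation.} While $f>a$ pursuers have not yet landed, they gather at
the origin, form $m$ groups of size $\lfloor f/m\rfloor\ge f/(2m)$, and land
one group by Lemma~\ref{lem:landing}. Pursuers that have landed copy the
evader's moves. Since $n\le24a$, this is repeated $O(m)$ times. Choose $n-a$
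landed pursuers as guards. The others become the trackers, and chase the point
$\frac78\e$. All of this takes $O_m(R)$ rounds.

The guards now start the strategy of Lemma~\ref{lem:guards}, with
$H=\lceil(5N+7)R\rceil$. We take $\tau$ sufficiently small in terms of $N$ and
$R$. The symbol $o(1)$ denotes a quantity that tends to zero with $\tau$,
uniformly over all plays. Put
\[
\eps_j=4^{-(j+1)}\,2^{-2^j},\qquad h_j=\lceil2^{-j}R\rceil ,
\]
so that $\eps_0=1/8$ and $\eps_{j+1}=4^j\eps_j^2\ge(\eps_jR/h_j)^2$. We stop as
soon as a strike occurs or the trackers have gap at most $\eps_N$. For
$\tau\le\eps_NR$, either outcome is as required.

\emph{Stages.} Stage $0$ begins with the evader's second turn. Stage $j+1$
begins with the first turn that follows the first $h_j$ moves of stage $j$. Let
$\bb_j$ be the position from which the evader makes the first move of stage
$j$. The pursuers name $\bb_j$ in the first $h_j-1$ rounds of stage $j$. In
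every other round they name the evader's new position. In particular, they name
$\bb_j$ in the round just before stage $j$. Each of the first $h_j$ moves of
stage $j$ is within $h_j\tau$ of the most recent turn, so by
Lemma~\ref{lem:guards} it satisfies $\uu\cdot\bb_j\le o(1)$.

We claim that the trackers can begin stage $j$ with a gap $\eps\le\eps_j$. This
holds for $j=0$. Assume it for $j$, and let $\kappa=\eps_{j+1}$. If
$\eps>\kappa$, consider the Contraction move to gap $\kappa$ in the first $h_j$
rounds of the stage. Its steps~\eqref{eq:contract} have squared length at most
\[
(1-\kappa)^2+(\eps_jR/h_j)^2+o(1)\le1-\kappa+\kappa^2+o(1)<1 ,
\]
so it is legal. The trackers make this move if $\eps>\kappa$ and $h_j\ge2$. In
all other rounds they make Radial moves. These never increase the gap, and for
$h_j=1$ the Radial move does at least as well as the Contraction move. This
proves the claim, and shows that we stop no later than stage $N-1$.

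Fewer than $6R$ moves precede stage $0$, and each stage has at most $5R$ moves.
So we do stop within the $H$ rounds covered by Lemma~\ref{lem:guards}.

\emph{The cost of a stage.} In the count below we omit the last round, in which
we stop, and treat stages that are not reached as empty. The \emph{head} of
stage $j$ consists of its first $h_j$ moves if $h_j\ge2$, and is empty if
$h_j=1$. It has at most $2^{1-j}R$ moves, so it lowers $\norm{\e}^2$ by at most
$4\cdot2^{-j}R^2$. The rest of the stage is a run of $\ell_j<3R$ moves. The
trackers answer all of them by Radial moves, and their gap stays in
$(0,\eps_j]$.

Suppose that this run is nonempty and starts at $\y$ with the move $\uu$. Put
$\beta=(-\uu\cdot\y)_+$. For $0\le i<\ell_j$, move $i$ of the run has inner
product $\uu\cdot\y+i+o(1)$ with the position from which it is made. Summing
\eqref{eq:radial} gives
\[
\tfrac12\beta\min\{\beta,\ell_j\}\le\sum_{i=0}^{\ell_j-1}(\beta-i)_+
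\le\eps_jR^2+o(1)\le\tfrac12\,4^{-j}R^2 .
\]
So either $\beta\ell_j\le4^{-j}R^2$ or $\beta\le2^{-j}R$. In both cases
$\beta\ell_j\le3\cdot2^{-j}R^2$. The run changes $\norm{\e}^2$ by
$\ell_j^2+2\ell_j\,\uu\cdot\y+o(1)\ge\ell_j^2-7\cdot2^{-j}R^2$.

Let $P_j$ be the value of $\norm{\e}^2$ at the start of stage $j$. For $j=N$
and for empty stages, use the final value. We have shown that
\begin{equation}\label{eq:stage}
P_{j+1}-P_j\ge\ell_j^2-11\cdot2^{-j}R^2\qquad(0\le j<N).
\end{equation}

\emph{Summation.} The heads contain at most $4R$ moves in all, so it remains to
bound $\sum_j\ell_j$. Put $\Lambda_j=22\cdot2^{-j}R^2$,
$Q_j=\min_{j\le i\le N}P_i$ and $\Delta_j=Q_{j+1}-Q_j$. Then $\Delta_j\ge0$ and
$\sum_j\Delta_j\le R^2$. By~\eqref{eq:stage},
$Q_j\le P_j\le Q_j+\Lambda_j$, and hence
\[
\ell_j^2\le\Delta_j+\Lambda_{j+1}+11\cdot2^{-j}R^2=\Delta_j+\Lambda_j .
\]
If $\Lambda_j\ge1$, let $\ell_j'=(\ell_j-\lceil\sqrt{\Lambda_j}\,\rceil)_+$, so
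that $(\ell_j')^2\le\Delta_j$. Otherwise let $\ell_j'=\ell_j$. The values
$\Lambda_j<1$ sum to less than $2$, so $\sum_j(\ell_j')^2\le R^2+2$. Lowering a
positive integer by one lowers its square by at least one, and therefore
$\sum_j\ell_j'\le F(N,R)+2$. Finally,
\[
\sum_j\ell_j\le\sum_j\ell_j'+2\sum_j\sqrt{\Lambda_j}\le F(N,R)+O(R).\qedhere
\]
\end{proof}

In the last phase the pursuers lie nearly in a hyperplane through the evader,
along Gale vectors. The evader is then confined to almost a single direction,
and it soon runs out of room. This is the only place where all $2k+m-2$
pursuers are needed together.

\begin{lemma}[Finishing]\label{lem:finish}
Let $k\ge1$. If all $n=2k+m-2$ pursuers are within $n^{-13m^2}R$ of the evader,
then they can force a strike within $90R$ rounds.
\end{lemma}
\begin{proof}
Put
\[
\theta=\frac c{12},\qquad\gamma=\frac{c\theta^2}{10^6n},\qquad
\rho=c\theta R,\qquad\eps=c\theta\gamma .
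\]
Then $\eps R=\gamma\rho$ and $\eps\ge2^{-31}c^5/n\ge n^{-13m^2}$. Let
$\w_1,\dots,\w_n$ be the vectors of Lemma~\ref{lem:gale}, for $j=k$, in the
hyperplane $\f_m^\perp$. A bar denotes orthogonal projection onto this
hyperplane.

\emph{Taking position.} Pursuer $i$ chases the point
$\e+\eps R(\w_i-\e/R-2\f_m)$. This point moves at most $1-\eps$ per round and
is initially within $5\eps R$ of the pursuer. After $\lceil5R\rceil$ rounds all
pursuers are in place. Fix $\g=\e/R+2\f_m$ at this moment, so that
$\x_i=\gamma\rho(\w_i-\g)$. We have $\norm{\g}\le3$, $\norm{\bar\g}\le1$ and
$\g\cdot\f_m\ge1$. For any vector $\uu$, write $u^0=\g\cdot\uu$. Then
\begin{equation}\label{eq:coords}
\norm{\uu}\le2\norm{\bar\uu}+|u^0|\le\sqrt5\,\norm{(\bar\uu,u^0)},\qquad
\norm{(\bar\uu,u^0)}\le4\norm{\uu}.
\end{equation}
We show that a strike occurs within the next $80R$ rounds, and we consider only
those rounds.

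\emph{The strategy.} Each move of the evader will be classed as
\emph{blocked} or \emph{free}. Let $\z$ be the sum of the free moves made so
far, and define
\[
\Omega_i\z=(\g\cdot\z)\w_i-(\w_i\cdot\z)\g,\qquad
X_i=\gamma\rho(\w_i-\g)+\gamma\Omega_i\z-9\gamma^2\z .
\]
The map $\Omega_i$ is skew-symmetric and has norm at most $3$. As
$\norm{\z}\le80R$, we have $\norm{X_i}\le d:=250\gamma R$. Put
$L=\lceil R/n\rceil$, $\mu=\gamma\rho\theta/2$ and
$\eta=\min\{1/4,\mu/(2L)\}$. The choice of $\gamma$ gives
\begin{equation}\label{eq:params}
d^2/\mu\le L,\qquad d/L\le1/4,\qquad9\gamma^2\norm{\z}\le\mu .
\end{equation}
Pursuer $i$ keeps $\x_i=(l_i/L)X_i$, where the integer $l_i\ge1$ is initially
$L$. It \emph{blocks} the move $\uu$ if $\norm{\uu-X_i/L}\le1-\eta$. A move is
blocked if at least $k$ pursuers block it, and free otherwise.

After a blocked move, each blocking pursuer with $l_i>1$ lowers $l_i$ by one,
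using the legal step $\uu-X_i/L$. The others copy $\uu$. If every blocking
pursuer has $l_i=1$, the move is an $\eta$-strike. So at most $n(L-1)<R$
blocked moves precede a strike.

After a free move, the $l_i$ are kept and $\z$ is updated. The required step is
a convex combination of $\uu$ and $(1-9\gamma^2)\uu+\gamma\Omega_i\uu$. It is
legal, because $\Omega_i\uu\perp\uu$ and $(1-9\gamma^2)^2+9\gamma^2\le1$.

\emph{Constraints on a free move.} By~\eqref{eq:params}, pursuer $i$ blocks
$\uu$ if $\norm{\uu}\le1/2$. It also blocks $\uu$ if $X_i\cdot\uu\ge\mu$, since
then $\norm{\uu-X_i/L}^2\le1-\mu/L$. With $h=\rho+\g\cdot\z$, we have
\[
X_i\cdot\uu=\gamma\,\w_i\cdot(h\bar\uu-u^0\bar\z)-\gamma\rho u^0
-9\gamma^2\,\z\cdot\uu .
\]
By Lemma~\ref{lem:gale}, a free move therefore satisfies $\norm{\uu}>1/2$ and
$c\norm{h\bar\uu-u^0\bar\z}<\rho(u^0+\theta)$. As long as $h>0$, we may put
$\y=\bar\z/h$ and $r=2\rho/(ch)$, and write the second condition as
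\begin{equation}\label{eq:free}
\norm{\bar\uu-u^0\y}<\tfrac r2\,(u^0+\theta).
\end{equation}

Let $\mathcal D$ be the closed ball in $\f_m^\perp$ with center $\y$ and radius
$r$. Initially $h=\rho$, $\y=0$ and $r=2/c$. We claim that each free move has
$u^0>\theta$ and $\bar\uu/u^0\in\mathcal D$, and that it replaces $\mathcal D$
by a ball contained in $\mathcal D$.

By induction, $h\ge\rho$ and $\norm{\y}+r\le2/c$. Inequality~\eqref{eq:free}
gives $u^0>-\theta$. If $u^0\le\theta$, it also gives
$\norm{\bar\uu}\le\theta(\norm{\y}+r)\le1/6$. Then $\norm{\uu}<1/2$
by~\eqref{eq:coords}, a contradiction. So $u^0>\theta$, and~\eqref{eq:free}
yields $\norm{\bar\uu/u^0-\y}\le r$. The updated values satisfy $h'=h+u^0$ and
\[
\norm{\y'-\y}=\frac{\norm{\bar\uu-u^0\y}}{h'}\le\frac{ru^0}{h'}=r-r' ,
\]
which proves the claim.

\emph{Counting the free moves.} After $\lceil4R\rceil$ free moves we have
$h\ge4R\theta=4\rho/c$, so $r\le1/2$. Let $\y^*$ be the center of $\mathcal D$
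at that time. For every later free move, $\bar\uu/u^0$ is within $1/2$ of
$\y^*$. The vector $(\bar\uu,u^0)$ thus makes an angle of at most $\pi/6$ with
$(\y^*,1)$. Consider the linear functional
\[
\phi(\uu)=\frac{(\bar\uu,u^0)\cdot(\y^*,1)}{\norm{(\y^*,1)}} .
\]
By~\eqref{eq:coords}, $\phi$ has norm at most $4$, and every later free move
has $\phi(\uu)\ge\sqrt3/(4\sqrt5)>1/6$. The net change of $\phi(\e)$ is at most
$8R$, and the blocked moves contribute at least $-4R$ to it. So there are at
most $72R$ later free moves. In all, fewer than $78R$ moves precede a strike,
as required.
\end{proof}

We can now bound the time taken by the whole strategy.

\begin{theorem}\label{thm:upper}
Starting from the origin, $n=2k+m-2$ pursuers can force a strike within
$F(N,R)+O_m(R)$ rounds, where $N=\lceil\log_2(13m^2\log_2n)\rceil$.
\end{theorem}
\begin{proof}
If $k\ge4m$, apply Lemma~\ref{lem:closing} and then Lemma~\ref{lem:finish},
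noting that $2^{-2^N}\le n^{-13m^2}$. If $k<4m$, then $\eps=n^{-13m^2}$ is
bounded below in terms of $m$. All pursuers chase the point $(1-\eps)\e$, which
takes $O_m(R)$ rounds, and then Lemma~\ref{lem:finish} applies.
\end{proof}

\section{Packs of Every Size}\label{sec:all}

Below the threshold, the upper bound comes from the radial strategy
of~\cite{Sga,BS}. We repeat its analysis only to record the leading constant.

\begin{proposition}\label{prop:sgall}
For all $n\ge k$, $T_m(n,k,R)\le R^2+O(R)$.
\end{proposition}
\begin{proof}
We use the relaxed game, with $\eps=1/(6R^4)$. The pursuers go to the origin,
and from then on stay together at a point $\lambda\e$. When the evader moves to
$\e'=\e+\uu$, they take the largest reachable $\lambda'\in[\lambda,1-\eps]$. We
follow the quantity $\Phi=\lambda\norm{\e}^2\in[0,R^2]$, using the identity
\[
\norm{\lambda'\e'-\lambda\e}^2=(\lambda'-\lambda)
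\bigl(\lambda'\norm{\e'}^2-\lambda\norm{\e}^2\bigr)
+\lambda\lambda'\norm{\uu}^2 .
\]
If $\lambda'<1-\eps$, the left side equals $1$, and $\Phi$ grows by at least
$(1-\lambda\lambda')/(\lambda'-\lambda)\ge1$. In the one round in which
$\lambda$ reaches $1-\eps$, $\Phi$ drops by at most $2R$. After that round, the
identity with $1$ in place of $\lambda'$ gives
\[
\norm{\e'-\lambda\e}^2\le1+\eps\bigl(\norm{\e'}^2-\norm{\e}^2+\eps R^2-1\bigr).
\]
So each later move either is an $(\eps^2R^2/2)$-strike or raises $\Phi$ by at
least $(1-\eps)(1-2\eps R^2)\ge1-1/(2R^2)$. Lemma~\ref{lem:relax} completes the
proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let $m\ge2$, $n\ge k\ge1$ and $R\ge1$, and write $T=T_m(n,k,R)$.
\begin{enumerate}
\item If $n\le2k+m-3$, then $R^2<T\le R^2+O(R)$.
\item If $m=2$ and $n\ge2k$, then $T=\Theta(R)$.
\item If $m\ge3$ and $n\ge2k+m-2$, then
\[
T=F(N,R)+O_m(R),\qquad\text{where }
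N=\Bigl\lceil\log_2\log_2\frac{4n}{n-2k}\Bigr\rceil .
\]
In particular, $T=\Theta_m(\min\{R^2,R\sqrt N\})$. If $R\ge N-1$, then
$T=R\sqrt N+O_m(R)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 combines Theorem~\ref{thm:quad} and Proposition~\ref{prop:sgall}. In all
cases $T\ge R/2$, since the pursuers may start that far from an evader who
stands still.

In the relaxed game, the pursuers can gather at the origin in $\lceil R\rceil$
rounds and then move in $n'$ groups of size $q$, provided that $qn'\le n$. If
$qk'\ge k$, a strike by $k'$ groups is a strike by $k$ pursuers. For part 2,
take $q=k$, $k'=1$ and $n'=2$, and apply Theorem~\ref{thm:upper} and
Lemma~\ref{lem:relax}.

For part 3, let $s=n-2k\ge m-2\ge1$, and take
\[
q=\lfloor(s+2)/m\rfloor\ge1,\qquad k'=\lceil k/q\rceil,\qquad n'=2k'+m-2 .
\]
Then $qn'\le2(k+q-1)+(m-2)q\le n$. Since $q\ge s/(2m)$, we also have
$n'\le2k/q+m\le2mn/s$. Hence
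$\lceil\log_2(13m^2\log_2n')\rceil\le N+O_m(1)$. Theorem~\ref{thm:upper},
Lemma~\ref{lem:relax} and~\eqref{eq:F} give $T\le F(N,R)+O_m(R)$.

For the lower bound, let $N'$ be the largest integer allowed in
Theorem~\ref{thm:loglog}. Then $n/(2s)\le n/(s+1)<2^{12(2^{N'+1}-1)}$, so
$4n/s<2^{2^{N'+5}}$ and $N\le N'+5$. Thus $T>F(N',R)\ge F(N,R)-5R$. The
remaining assertions follow from the bounds on $F$ and from $T\ge R/2$.
\end{proof}

\begin{remark}[Other Convex Environments]
The proofs of the lower bounds apply in any convex arena that contains $B$. In
the upper bounds the shape of the arena enters only through
Lemma~\ref{lem:relax}, whose proof applies to any compact convex subset of $B$
with nonempty interior. So the orders of magnitude in Theorem~\ref{thm:main}
hold for every compact convex arena whose inradius is at least one and whose
circumradius is within a fixed factor of its inradius.
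\end{remark}

\section{Closing Remarks}\label{sec:closing}

We have determined how far the quadratic bound of Bopardikar and Suri can be
improved in a ball. It is sharp until the pack has $2k+m-2$ members, and from
that size on the time is linear in the radius. In dimension $m\ge3$ there is a
second transition. Above the threshold,
$\sup_{R\ge1}T_m(n,k,R)/R=\sqrt N+O_m(1)$, so a linear bound with a constant
independent of $k$ holds exactly when the surplus $n-2k$ is at least a fixed
fraction of the pack.

\medskip

Several questions remain. We have not determined the coefficient of $R$ when
$N$ is bounded, or the best dependence of the error term on $m$. Our guards
work at extremely small distances from the evader, and we do not know the
capture time when the players must keep a fixed clearance. Finally, our results
concern bounded arenas only, and we have not addressed the time bound
of~\cite{BS} for the whole space.

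\end{document}
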